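# Gaussian fields on the symmetric group under random sampling: optimal learning and prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian field on the symmetric group $S_N$ is observed with noise at $n$ random permutations, where $n$ grows at most polynomially with $N$. Its covariance decreases exponentially with the normalized Kendall, Hamming or footrule distance. We determine the exact order of the minimax error for the three covariance parameters, and show that maximum likelihood attains it. Consistent estimation is possible if and only if $n/N\to\infty$ for the Kendall and footrule distances, and $n/N^2\to\infty$ for the Hamming distance. Above these thresholds, the estimator is asymptotically normal and efficient, and its rate follows a staircase. The plug-in predictor is within $O_{\mathbb P}(n^{-1/2})$ of the optimal one on both sides of the thresholds.

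## 1 Introduction

Many experiments take an ordering as input: the order in which tasks are run, the preferences of a customer, or a column of a Latin Hypercube Design. The output is then a function on the group $S_N$ of permutations of $\{1,\dots,N\}$. Gaussian processes are a standard model for such functions, in particular in Bayesian optimization [4, 13]. Their kernels, such as the Mallows kernel [8, 10], depend on parameters that must be learned from the data.

Bachoc, Broto, Gamboa and Loubes [3] initiated the asymptotic study of this problem. They proved consistency and asymptotic normality of maximum likelihood for observation points forming a chain in $S_N$, with consecutive points at bounded distance and distant indices at large distance. This transposes the increasing-domain theory of [11, 2]. They ask what happens for other designs. Their own optimization procedure starts from uniformly drawn permutations, which are all far from each other and do not form such a chain. We therefore ask how many random permutations are needed to learn the covariance, and how accurately it can be learned.

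On a bounded Euclidean domain, only some functions of the parameters may be estimable [15, 17, 18, 1]. Sharp results for the Gaussian kernel with noise were obtained recently in [14]. These works keep the dimension fixed and use observation points that become close. Here, the design occupies a negligible part of $S_N$, and its mutual distances are almost all equal.

This geometry is familiar in high-dimensional kernel regression. There, the low-degree part of a given kernel is learned and the high-degree part acts as a ridge penalty [6, 7, 12]. We borrow this decomposition. We also borrow from [5, 9] the idea that a quadratic statistic can measure the size of a signal long before the signal itself can be recovered. To our knowledge, the optimal rates for estimating the kernel were not known in this regime, either on $S_N$ or on the sphere.

We obtain three results.

1. We find the minimax rate of each parameter, for the three distances of [3] and every polynomial sample size, and prove that maximum likelihood attains it. For the Mallows kernel and any integer $k\ge2$, the optimal error stays of order $N^{-k/2}$ while $n$ increases from $N^k$ to $N^{k+1/2}$. It then decreases like $1/n$ until $n=N^{k+1}$.
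2. We prove asymptotic normality and efficiency whenever consistent estimation is possible.
3. We show that estimating the parameters perturbs the prediction by only $O_{\mathbb P}(n^{-1/2})$, even when none of them can be estimated consistently.

Section 2 presents the kernels and their spectral properties. Section 3 contains the statistical results and an application to the Gaussian kernel in high dimension. Section 4 concludes. All the proofs are in the appendix.

## 2 Covariance model for rankings

We write $\sigma(i)$ for the rank of item $i$. Let $d$ be one of the following distances:

- Kendall's tau distance $d_\tau(\sigma,\sigma')$, the number of pairs of items that $\sigma$ and $\sigma'$ order differently;
- the Hamming distance $d_H(\sigma,\sigma')=\sum_i\mathbf 1_{\sigma(i)\ne\sigma'(i)}$;
- Spearman's footrule distance $d_S(\sigma,\sigma')=\sum_i|\sigma(i)-\sigma'(i)|$.

They are right-invariant. The mean distance $\bar d$ between two independent uniform permutations is respectively $N(N-1)/4$, $N-1$ and $(N^2-1)/3$. We consider the kernels of [3] with distances measured in units of $\bar d$. Setting $\rho=1-d/\bar d$, they read
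$$
K_\theta=\theta_2\exp(-\theta_1d/\bar d)=\sum_{j\ge0}w_j(\theta)\rho^j,\qquad w_j(\theta)=\theta_2e^{-\theta_1}\frac{\theta_1^j}{j!}.\tag{1}
$$

**Remark 1.** Some normalization is necessary. Since $d\ge d_H/2$, the mean of $e^{-2\theta_1d}$ is exponentially small in $N$. Without normalization, polynomially many random observations would be asymptotically independent and would say nothing about $\theta_1$.

The kernel $\rho$ is positive semi-definite and equals one on the diagonal, so $|\rho|\le1$. Indeed, for Kendall's distance,
$$
\rho(\sigma,\sigma')=\binom N2^{-1}\sum_{i<i'}\operatorname{sgn}(\sigma(i)-\sigma(i'))\operatorname{sgn}(\sigma'(i)-\sigma'(i')).\tag{2}
$$
For the other two distances,
$$
\rho(\sigma,\sigma')=\frac1N\sum_ig(\sigma(i),\sigma'(i)),\tag{3}
$$
where $g$ is a positive semi-definite matrix with bounded entries. Let $\Pi_0$ be the projection on the zero-sum vectors of $\mathbb R^N$. Then $g=\frac N{N-1}\Pi_0$ for $d_H$, and $g=-\frac N{\bar d}\Pi_0(|x-y|)_{x,y}\Pi_0$ for $d_S$. In the latter case, zero-sum vectors $\varphi,\varphi'$ with partial sums $\Phi,\Phi'$ satisfy
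$$
\varphi^Tg\varphi'=\frac{6N}{N^2-1}\sum_x\Phi(x)\Phi'(x).\tag{4}
$$

From now on, $n$ and $N$ tend to infinity with $n\le N^{\kappa_0}$, for an arbitrary fixed $\kappa_0$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$ and $N$. For $k\ge1$, let
$$
m_k=\begin{cases}
\min(N^k,\ n^2/N^k)&\text{for }d_\tau,\\
\min(N^{2k},\ n^2/N^{2k})&\text{for }d_H,\\
n^2/N^k&\text{for }d_S,\text{ if }n\le N^k,\\
\sqrt{nN^k}\,\big(1+\log(n/N^k)\big)^{k-1}&\text{for }d_S,\text{ if }n>N^k.
\end{cases}
$$
Our rates are expressed through
$$
\beta_n=\max_{k\ge1}m_k,\qquad
\alpha_n=\begin{cases}\max_{k\ge2}m_k&\text{for }d_\tau,\\ \text{the second largest term of }(m_k)_{k\ge1}&\text{for }d_H\text{ and }d_S,\end{cases}\tag{5}
$$
where terms are counted with multiplicity. We have $\alpha_n\le\beta_n\lesssim n$. For $d_H$ and $d_S$, let $q$ be an index with $m_q=\beta_n$. For $d_\tau$, let $q=1$.

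The formulas can be read as follows. The number $m_k$ is the information that the sample carries on the coefficient $w_k$. Two coefficients are needed to separate $\theta_1$ from $\theta_2$, so the second best determined one sets the rate. For Kendall's distance and $k\ge2$, an information $m_k$ is available on $w_{k-1}$ as well.

The next two propositions make this precise. We identify a kernel with its integral operator on $L^2(S_N)$, for the uniform probability. We write $\|\cdot\|_F$ for the Frobenius norm, $I$ for the identity, and $T_j$ for the operator with kernel $\rho^j$. Let
$$
D_j=\sum_i\min\big(1,n\lambda_i(T_j)\big)^2,
$$
where the $\lambda_i(T_j)$ are the eigenvalues of $T_j$.

**Proposition 1.** *For each fixed $j\ge0$, we have $D_j\lesssim1+\beta_n$. If $j\ne q$, we have $D_j\lesssim1+\alpha_n$.*

**Proposition 2.** *Fix $b>0$ and let $T=\sum_ib^iT_i/i!$. Fix $k\ge1$ and let $j=k$. For $d_\tau$ and $k\ge2$, one may also take $j=k-1$. For $d_S$, assume that $n\le N^{k+3/2}$. Then there is a right-invariant positive semi-definite kernel $h$ such that*
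$$
\operatorname{Tr}(hT_j)=1,\qquad\sum_{i\ne j}\frac{b^i}{i!}\operatorname{Tr}(hT_i)\to0,\qquad\operatorname{Tr}\big[(h(T+I/n))^2\big]\lesssim\frac1{m_k}.\tag{6}
$$

## 3 Gaussian fields on the symmetric group

### 3.1 Maximum likelihood

Let $\Theta=\prod_{i=1}^3[\theta_{i,\min},\theta_{i,\max}]$, with $0<\theta_{i,\min}<\theta_{i,\max}<\infty$, and let $\theta^*\in\Theta$. We observe permutations $\sigma_1,\dots,\sigma_n$ and
$$
y_a=Y(\sigma_a)+\varepsilon_a,\qquad a=1,\dots,n.
$$
Here $Y$ is a centered Gaussian field with covariance $K_{\theta^*}$, and the $\varepsilon_a$ are independent $\mathcal N(0,\theta_3^*)$ variables. The field, the noise and the design are independent. With $R_\theta=(K_\theta(\sigma_a,\sigma_{a'}))_{a,a'}+\theta_3I$, the estimator $\widehat\theta$ is any maximizer over $\Theta$ of
$$
\ell(\theta)=-\tfrac12\log\det R_\theta-\tfrac12y^TR_\theta^{-1}y.
$$

Three different rates occur, and a change of coordinates separates them. Let $t_j\in[0,1]$ be the sum of the eigenvalues of $T_j$ that do not exceed $1/n$. We set
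$$
\eta_1=\theta_1,\qquad\eta_2=w_q(\theta),\qquad\eta_3=\theta_3+\sum_{j\ge0}t_jw_j(\theta).\tag{7}
$$
Thus $\eta_3$ adds to the nugget the variance of the components of $Y$ that are too weak to be recovered. The map $\theta\mapsto\eta$ is a triangular diffeomorphism. Its derivatives and those of its inverse are bounded uniformly in $n$. We write $\widehat\eta$ and $\eta^*$ for the images of $\widehat\theta$ and $\theta^*$.

### 3.2 Asymptotic results

The following two conditions are assumed throughout.

**Condition 1.** The $\sigma_a$ are independent and identically distributed. Their density with respect to the uniform law lies in $[1/\Lambda,\Lambda]$, for a fixed $\Lambda$.

**Condition 2.** We have $n\to\infty$ and $n\le N^{\kappa_0}$, for a fixed $\kappa_0$.

**Theorem 1.** *Uniformly in $\theta^*\in\Theta$,*
$$
\sqrt{1+\alpha_n}\,|\widehat\eta_1-\eta_1^*|+\sqrt{1+\beta_n}\,|\widehat\eta_2-\eta_2^*|+\sqrt n\,|\widehat\eta_3-\eta_3^*|=O_{\mathbb P}(1).
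$$
*In particular, $\widehat\theta-\theta^*=O_{\mathbb P}((1+\alpha_n)^{-1/2})$. Conversely, there is $c>0$ such that, for each $i\in\{1,2,3\}$,*
$$
\liminf_n\ \inf_{\widetilde\theta_i}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta\Big(|\widetilde\theta_i-\theta_i|\ge c(1+\alpha_n)^{-1/2}\Big)\ge\frac13,
$$
*where the infimum is over all estimators.*

Reading from (5) when $\alpha_n\to\infty$ gives the thresholds.

**Corollary 1.** *Each of the three parameters has a uniformly consistent estimator if and only if $n/N\to\infty$ for $d_\tau$ and $d_S$, and $n/N^2\to\infty$ for $d_H$. In that case, maximum likelihood is uniformly consistent.*

When $n\asymp N^\kappa$, the optimal error is of order $N^{-\gamma/2}$, with $\gamma$ given below. For $d_S$, the table omits the logarithmic factors of (5).

| Distance | Range of $\kappa$ | Exponent $\gamma$ |
|---|---|---|
| Kendall | $[1,2]$ | $2\kappa-2$ |
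| Kendall | $[k,k+1]$, $k\ge2$ | $\max(k,\ 2\kappa-k-1)$ |
| Hamming | $[2k,2k+2]$, $k\ge1$ | $\min(2k,\ 2\kappa-2k-2)$ |
| Footrule | $[1,2]$ | $\min(2\kappa-2,\ \frac{\kappa+1}2)$ |
| Footrule | $[k,k+1]$, $k\ge2$ | $\operatorname{median}(\frac{\kappa+k-1}2,\ 2\kappa-k-1,\ \frac{\kappa+k}2)$ |

The usual rate $n^{-1/2}$ occurs only for Kendall's distance, when $\kappa\ge2$ is an integer.

The next theorem holds however slowly the threshold is exceeded.

**Theorem 2.** *Assume that $\alpha_n\to\infty$ and that $\theta^*$ is a fixed interior point of $\Theta$. Let $M_n$ be the Fisher information for $\eta$ given the design,*
$$
(M_n)_{ij}=\frac12\operatorname{Tr}\Big(R_{\theta^*}^{-1}\frac{\partial R_{\theta^*}}{\partial\eta_i}R_{\theta^*}^{-1}\frac{\partial R_{\theta^*}}{\partial\eta_j}\Big).
$$
*Then*
$$
M_n^{1/2}(\widehat\eta-\eta^*)\xrightarrow{\mathcal L}\mathcal N(0,I_3),\qquad2\big(\ell(\widehat\theta)-\ell(\theta^*)\big)\xrightarrow{\mathcal L}\chi_3^2.
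$$
*Moreover, $(\widehat\theta_1-\theta_1^*)/\sqrt{(M_n^{-1})_{11}}$ is asymptotically standard normal. The Cramér–Rao bound $(M_n^{-1})_{11}$ is of exact order $1/\alpha_n$ in probability.*

The likelihood ratio and $(M_n^{-1})_{11}$ are the same in the coordinates $\theta$ and $\eta$. Confidence sets can therefore be built without computing the $t_j$.

We turn to prediction. With $r_\theta(\sigma)=(K_\theta(\sigma,\sigma_a))_{a\le n}$, the Kriging mean and variance are
$$
\widehat Y_\theta(\sigma)=r_\theta(\sigma)^TR_\theta^{-1}y,\qquad s_\theta^2(\sigma)=\theta_2-r_\theta(\sigma)^TR_\theta^{-1}r_\theta(\sigma).
$$

**Theorem 3.** *Let $\sigma_0$ be an independent copy of $\sigma_1$. Without any assumption on $\alpha_n$,*
$$
\widehat Y_{\widehat\theta}(\sigma_0)-\widehat Y_{\theta^*}(\sigma_0)=O_{\mathbb P}(n^{-1/2}),\qquad s^2_{\widehat\theta}(\sigma_0)-s^2_{\theta^*}(\sigma_0)=\theta_3^*-\widehat\theta_3+O_{\mathbb P}(n^{-1/2}).
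$$
*Furthermore,*
$$
\max_{\sigma\in S_N}\big|\widehat Y_{\widehat\theta}(\sigma)-\widehat Y_{\theta^*}(\sigma)\big|=O_{\mathbb P}\bigg(\sqrt{\frac{N\log N}{1+\alpha_n}}\bigg).\tag{8}
$$

**Remark 2.** Uniform convergence of the predictor over $S_N$ is raised as a question in [3]. In the present setting, (8) gives it when $\alpha_n/(N\log N)\to\infty$. Notice also that the Kriging variance, which enters the Expected Improvement criterion, inherits the error on $\theta_3$. It can be inaccurate while the Kriging mean is nearly optimal.

### 3.3 Application to the Gaussian kernel in high dimension

Replace $S_N$ by the unit sphere of $\mathbb R^N$, with $d(x,x')=\|x-x'\|^2$ and $\bar d=2$. Then (1) is the Gaussian kernel.

**Corollary 2.** *On the sphere, let $\beta_n=m_q$ and $\alpha_n$ be the largest and second largest of the numbers $m_k=\min(N^k,n^2/N^k)$, $k\ge1$. Then Theorems 1, 2 and 3 hold, with (8) omitted. In particular, the length-scale has a uniformly consistent estimator if and only if $n/N\to\infty$.*

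## 4 Conclusion

For polynomially many random permutations, we have determined when the covariance of a Gaussian field on $S_N$ can be learned and at which rate. Maximum likelihood is optimal throughout. The Kendall, Hamming and footrule distances give the same rate under the increasing-domain conditions of [3], but three different rates under random sampling. Our proofs do not cover sequentially chosen designs or partial rankings, and it would be interesting to know whether an adaptive design can remove the plateaus.

## A Proofs for Section 2

In this section, permutations are uniform. We may generate $\sigma$ as the ranks of independent uniform scores $u_1,\dots,u_N$ in $[0,1]$. Changing one score changes $d_\tau$ and $d_S$ by at most $2N$, so the bounded differences inequality applies to them. For $d_H$, the number of fixed points of a permutation has bounded moments. Since $\mathbb E\rho=0$, we get, for fixed $j$,
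$$
\|T_j\|_F^2=\mathbb E\rho^{2j}\lesssim\begin{cases}N^{-j}&\text{for }d_\tau\text{ and }d_S,\\ N^{-2j}&\text{for }d_H.\end{cases}\tag{9}
$$

For Kendall's distance, we view $L^2(S_N)$ as a subspace of $L^2([0,1]^N)$ and extend $T_j$ by zero. By (2), its kernel becomes
$$
\rho(u,v)^j=\mathbb E_e[\chi_e(u)\chi_e(v)],\qquad\chi_e(u)=\prod_{(i,i')\in e}\operatorname{sgn}(u_i-u_{i'}),\tag{10}
$$
where $e$ is a list of $j$ independent uniform ordered pairs of distinct items. We call these pairs edges.

**Proof of Proposition 1.** Clearly $D_0\le1$, so let $j\ge1$. By the Eckart–Young theorem, any operator $L$ satisfies
$$
D_j\le\operatorname{rank}L+n^2\|T_j-L\|_F^2.\tag{11}
$$

*Case of the Hamming distance.* The rank of $T_j$ is at most $N^{2j}$. Taking $L=T_j$ or $L=0$ and using (9) gives $D_j\lesssim m_j$, which suffices.

*Case of the footrule distance.* We again show that $D_j\lesssim m_j$. If $n\le N^j$, take $L=0$. Assume now that $x=n/N^j>1$.

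By (4), $g$ is a multiple of the pseudo-inverse of the Laplacian of a path. The nonzero eigenvalues of $g/N$ are therefore
$$
\mu_a=\frac3{2(N^2-1)\sin^2(\pi a/2N)}\le\frac2{a^2},\qquad1\le a<N.
$$
Diagonalizing $g$ in (3) gives $\rho=\sum_a\mu_a\rho_a$, where each $\rho_a$ is positive semi-definite, of rank at most $N$ and with unit diagonal. Each product $\rho_{a_1}\cdots\rho_{a_j}$ has rank at most $N^j$ and trace one.

Let $L$ collect the terms of $\rho^j$ for which $n\mu_{a_1}\cdots\mu_{a_j}>N^j$. By Weyl's inequalities,
$$
D_j\le\operatorname{rank}L+n\operatorname{Tr}(T_j-L)\lesssim N^j\sum_{a_1,\dots,a_j\ge1}\min\Big(1,\frac x{(a_1\cdots a_j)^2}\Big).
$$
At most $t(1+\log t)^{j-1}$ tuples have a product no larger than $t$. Summing over dyadic ranges of this product bounds the last sum by a multiple of $\sqrt x(1+\log x)^{j-1}$, as required.

*Case of Kendall's distance.* Let $k\ge0$ satisfy $N^k\le n<N^{k+1}$. Let $\Pi$ be the orthogonal projection on the sums of functions of at most $k$ scores.

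The function $\Pi\chi_e$ is the sum of the Hoeffding components of $\chi_e$ on the sets $S$ with $|S|\le k$. For a given $S$, this component is unchanged when the items outside $S$ are relabeled. It thus ranges over a bounded number of functions as $e$ varies. Hence $L=\Pi T_j\Pi$ has rank $O(N^k)$.

The kernel of $L$ is the orthogonal projection of $\rho^j$ on a space containing every function of at most $k$ of the independent pairs $(u_i,v_i)$. Let $\mathbb E_i$ denote integration over $(u_i,v_i)$. The Hoeffding decomposition in these pairs gives
$$
\|T_j-L\|_F^2\le\sum_{|S|=k+1}\Big\|\prod_{i\in S}(I-\mathbb E_i)\rho^j\Big\|_{L^2}^2.
$$
The operator $\prod_{i\in S}(I-\mathbb E_i)$ annihilates the terms of (10) whose edges do not cover $S$. The edges cover $S$ with probability $O(N^{-k-1})$. The right-hand side is thus $O(N^{k+1}N^{-2k-2})$, and (11) yields
$$
D_j\lesssim N^k+n^2N^{-k-1}\lesssim1+\beta_n.
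$$
If $k\ge2$, the middle expression equals $m_k+m_{k+1}\le2\alpha_n$. If $k\le1$ and $j\ge2$, then $D_j\le n^2\mathbb E\rho^4\lesssim m_2\le\alpha_n$. ∎

**Proof of Proposition 2.** Let $E=T-b^jT_j/j!$, which is positive semi-definite. We write $A^V$ for the compression of an operator $A$ to a subspace $V$.

*Step 1: reduction.* It suffices to find a subspace $V$ of dimension $\nu$ and a number $\lambda>0$ such that
$$
\nu\min(1,n\lambda)^2\asymp m_k,\qquad\operatorname{Tr}T_j^V\asymp\nu\lambda,\qquad\|T_j^V\|_F^2\lesssim\nu\lambda^2,\qquad\operatorname{Tr}E^V=o(\nu\lambda).\tag{12}
$$
Indeed, let $W\subset V$ be spanned by the eigenvectors of $E^V$ with eigenvalue at most $\lambda$. Its codimension in $V$ is $o(\nu)$, so $\operatorname{Tr}T_j^W\asymp\nu\lambda$ by Cauchy–Schwarz. Also, $\|T^W\|_F^2\lesssim\nu\lambda^2$.

Let $h$ be the projection on $W$ divided by $\operatorname{Tr}T_j^W$. The first two claims of (6) hold. The third quantity in (6) equals
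$$
\|(T+I/n)^{1/2}h(T+I/n)^{1/2}\|_F^2=\frac{\|(T+I/n)^W\|_F^2}{(\operatorname{Tr}T_j^W)^2}\lesssim\frac{(\lambda+1/n)^2}{\nu\lambda^2}\asymp\frac1{m_k}.
$$
If $V$ lies in $L^2([0,1]^N)$, we compress $h$ to $L^2(S_N)$. We then average $h$ over right translations. These operations preserve every $\operatorname{Tr}(hT_i)$ and do not increase the above norm.

*Step 2: a block decomposition.* Group the items into couples $\{2s-1,2s\}$, $s\le N/2$, and let $S$ be a set of $k$ couples. We say that a function has type $S$ if it changes sign when the two items of a couple of $S$ are swapped, and is invariant under the swap of any other couple. Functions of different types are orthogonal, and each $T_i$ preserves types by right-invariance. There are $\asymp N^k$ types.

*Step 3: Kendall's distance.* Let $P_a$ be the Legendre polynomial of degree $a$, shifted to $[0,1]$. For $a\ge1$,
$$
\int_0^1P_a(u')\operatorname{sgn}(u-u')\,du'=\frac{P_{a+1}(u)-P_{a-1}(u)}{2a+1},
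$$
and the integral equals $P_1(u)$ for $a=0$. Consequently,
$$
\iint P_a(u)P_{a'}(u')\operatorname{sgn}(u-u')\,du\,du'\ne0\iff|a-a'|=1.\tag{13}
$$
Take $(a_1,\dots,a_k)=(1,\dots,1)$ if $j=k$, and $(3,4,1,\dots,1)$ if $j=k-1$. For $S=\{s_1<\dots<s_k\}$, let
$$
F_S(u)=\prod_{l=1}^k\big(P_{a_l}(u_{2s_l-1})-P_{a_l}(u_{2s_l})\big),
$$
and let $V$ be the span of these functions. By Step 2 and symmetry, each $T_i^V$ is scalar. By (10), $\langle F_S,T_iF_S\rangle=\mathbb E_e\langle F_S,\chi_e\rangle^2$, where $e$ has $i$ edges.

A list $e$ contributes only if it meets every couple of $S$. This has probability $O(i^kN^{-k})$, uniformly in $i$. Now fix $i$. Up to probability $O(N^{-k-1})$, such a list has disjoint edges and exactly one endpoint in each couple of $S$.

For these lists, $\langle F_S,\chi_e\rangle$ is, up to sign, a product over the edges of integrals as in (13). An endpoint carries the degree $a_l$ if it lies in the $l$-th couple, and the degree $0$ otherwise. The product is nonzero exactly when all the edges have degrees $\{0,1\}$ or $\{3,4\}$. This forces $i=j$, and for $i=j$ it has probability $\asymp N^{-k}$.

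So $N^k\langle F_S,T_iF_S\rangle$ is of order one for $i=j$, and tends to zero for $i\ne j$. By dominated convergence, (12) holds with $\nu\asymp N^k$ and $\lambda=N^{-k}$.

*Step 4: the other distances.* Let $L$ be the power of two in $(N/4k,N/2k]$. Choose disjoint intervals of ranks $B_1,B_1',\dots,B_k,B_k'$, each of length $L$. For a dyadic subinterval $J$ of some $B_l$ with $|J|\ge2$, let $\varphi_J$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere.

Let $x_l,x_l'$ be the ranks that $\sigma$ gives to the two items of the $l$-th couple of $S$. For dyadic intervals $J_l\subset B_l$ of lengths $2^{-r_l}L$, put $r=\sum_lr_l$ and
$$
F_{S,\mathbf J}(\sigma)=\prod_{l=1}^k\big(\varphi_{J_l}(x_l)\mathbf 1_{B_l'}(x_l')-\varphi_{J_l}(x_l')\mathbf 1_{B_l'}(x_l)\big).
$$
This function has type $S$. It vanishes unless the $2k$ ranks lie in distinct blocks, so sums over these ranks factorize. With $(N)_{2k}=N!/(N-2k)!$, we obtain
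$$
\langle F_{S,\mathbf J},F_{S,\mathbf J'}\rangle=\frac{(2L)^k}{(N)_{2k}}\prod_l\varphi_{J_l}^T\varphi_{J_l'}.
$$
The functions $F_{S,\mathbf J}$ are thus orthogonal.

Expand $\rho^k$ using (3). Only the terms that meet each couple of $S$ contribute. Since each $\varphi_J$ has zero sum,
$$
\langle F_{S,\mathbf J},T_kF_{S,\mathbf J'}\rangle=\frac{k!\,(2L^2)^k}{N^k\,(N)_{2k}^2}\prod_l\varphi_{J_l}^Tg\varphi_{J_l'}.
$$
After normalization of the functions, the entries of $T_k$ within a type are
$$
c_NN^{-k}\prod_l\omega(J_l,J_l'),\qquad\omega(J,J')=\frac{\varphi_J^Tg\varphi_{J'}}{N\sqrt{|J||J'|}},\qquad c_N=\frac{k!\,(LN)^k}{(N)_{2k}}\asymp1.\tag{14}
$$

We next bound $E$. Let $z_l,z_l'$ be the ranks of the same items under $\sigma'$, and let
$$
\delta_l=g(x_l,z_l)+g(x_l',z_l')-g(x_l,z_l')-g(x_l',z_l).
$$
Against a function of type $S$, a kernel may be replaced by its signed average over the $2^k$ swaps applied to $\sigma$. This turns $b^k\rho^k/k!$ into $\prod_l(b\delta_l/2N)$. It turns $e^{b\rho}$ into
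$$
e^{b\rho}\prod_l(b\delta_l/2N)+O(N^{-k-1}).
$$

Condition on the $4k$ ranks $x_l,x_l',z_l,z_l'$. The conditional laws for any two values of these ranks can be coupled so that the permutations differ on $O(k)$ items. By (3), the conditional mean of $e^{b\rho}$ is then $\mathbb Ee^{b\rho}+O(1/N)$, which is $1+O(1/N)$ by (9). For $F=F_{S,\mathbf J}$, it follows that
$$
\langle F,EF\rangle\lesssim N^{-k-1}(\mathbb E|F|)^2\le N^{-k-1}\,\mathbb P(F\ne0)\,\|F\|^2\lesssim N^{-k-1}2^{-r}\|F\|^2.\tag{15}
$$

For the Hamming distance, let $V$ be spanned by all the $F_{S,\mathbf J}$ with $|J_1|=\dots=|J_k|=2$. Then $\nu\asymp N^{2k}$, $2^r\asymp N^k$ and $\omega(J,J')=\mathbf 1_{J=J'}/(N-1)$. So (14) and (15) give (12) with $\lambda=N^{-2k}$.

For the footrule distance, fix $r=\max(0,\lfloor\log_4(n/N^k)\rfloor)$, so that $2^r\le N^{3/4}$. Let $V$ be spanned by all the $F_{S,\mathbf J}$ with $\sum_lr_l=r$, and let $\lambda=N^{-k}4^{-r}$. Then $\nu\asymp N^k2^r(1+r)^{k-1}$, which gives the first claim of (12). The last claim follows from (15), since $2^r/N\to0$.

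The partial sums of $\varphi_J$ form a tent of height $|J|/2$ supported on $J$. By (4),
$$
\omega(J,J)\asymp\frac{|J|^2}{N^2},\qquad\omega(J,J')^2\lesssim\frac{|J|^2|J'|^2}{N^4}\cdot\frac{|J\cap J'|^2}{|J||J'|}.
$$
The diagonal entries in (14) are therefore $\asymp\lambda$, which is the second claim. The last fraction above sums to $\min(1,|J|/|J'|)$ over the intervals $J'$ of a given length. Hence the squared entries in a row of $T_k^V$ sum to at most a multiple of
$$
\lambda^2\sum_{r_1'+\dots+r_k'=r}\ \prod_l\min(1,2^{r_l'-r_l})=\lambda^2\sum_{r_1'+\dots+r_k'=r}2^{-\frac12\sum_l|r_l'-r_l|}\lesssim\lambda^2.
$$
This is the third claim. ∎

## B Proofs for Section 3

We write $R_*=R_{\theta^*}$ and $\Gamma_j=(\rho(\sigma_a,\sigma_{a'})^j)_{a,a'}$. We denote by $\|\cdot\|$ the operator norm or the Euclidean norm, and we set
$$
\|A\|_*=\|R_*^{-1/2}AR_*^{-1/2}\|_F,\qquad G_\theta=R_*^{-1/2}R_\theta R_*^{-1/2},\qquad\xi=R_*^{-1/2}y.
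$$
Given the design, $\xi$ is standard Gaussian. We take $b=\theta_{1,\max}+1$, so that $w_j$ and its gradient are $O(b^j/j!)$, uniformly in $j$ and $\theta$. All the bounds in the lemmas are uniform in $\theta^*$.

The indices that realize $\alpha_n$ and $\beta_n$ are at most $\kappa_0+2$. Passing to subsequences, we may assume that they are constant, and that each of $\alpha_n,\beta_n$ is bounded or tends to infinity.

Proposition 2 applies to these indices. This needs checking only for $d_S$. If $n>N^{k+3/2}$, then $m_{k+1}$ and $m_{k+2}$ are both at least $N^{1/4}\sqrt{nN^k}$. This exceeds $m_k$ for large $N$, so $m_k$ is not one of the two largest terms.

### B.1 Lemmas

Fix an integer $p>2\kappa_0$. By (9), $n^2\|T_p\|_F^2\to0$. Hence the event $\Omega_n=\{\|\Gamma_p-I\|_F\le1\}$ has probability tending to one.

**Lemma 1.** *On $\Omega_n$, we have $\|G_\theta\|+\|G_\theta^{-1}\|\lesssim1$ and $\|G_\theta-G_{\theta'}\|\lesssim\|\theta-\theta'\|$. This remains true if one arbitrary point is added to the design.*

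*Proof.* Since $|\rho|\le1$, we have $\|\Gamma_j\|\le2$ for all $j\ge p$. Adding a point raises this bound to at most $3$, because $\Gamma_j$ is positive semi-definite. In the order of symmetric matrices, each $R_\theta$ therefore lies between two constant multiples of $I+\sum_{j<p}\Gamma_j$. The matrices $\pm\partial R_\theta/\partial\theta_i$ are bounded above by such a multiple. ∎

Let $A_j=\Gamma_j-t_jI$. By (1) and (7),
$$
R_\theta=\eta_3I+\sum_jw_j(\theta)A_j=\eta_3I+\eta_2A_q+\eta_2Z(\eta_1),\qquad Z(s)=\sum_{j\ne q}\frac{q!}{j!}s^{j-q}A_j.\tag{16}
$$

**Lemma 2.** *We have $\|I\|_*^2\asymp n$, $\mathbb E\|A_q\|_*^2\lesssim1+\beta_n$ and $\sup_{j\ne q}\mathbb E\|A_j\|_*^2\lesssim1+\alpha_n$. The same holds with $n+1$ design points. Consequently,*
$$
\mathbb E\sup_{s\in[\theta_{1,\min},\theta_{1,\max}]}\big(\|Z(s)\|_*+\|Z'(s)\|_*+\|Z''(s)\|_*\big)^2\lesssim1+\alpha_n.
$$

*Proof.* The eigenvalues of $R_*$ are at least $\theta_3^*$, and their mean is $\theta_2^*+\theta_3^*$. So $\|I\|_*^2=\operatorname{Tr}R_*^{-2}\asymp n$.

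Write $T_j=T_j^++T_j^-$, where $T_j^+$ carries the eigenvalues larger than $1/n$. Both kernels are positive semi-definite and right-invariant. In particular, the diagonal of $T_j^-$ is constant and equal to $t_j$.

Thus $A_j$ is the Gram matrix of $T_j^+$ plus the off-diagonal part of the Gram matrix of $T_j^-$. The first matrix lies between $0$ and $R_*/w_j(\theta^*)$, and its rank is at most that of $T_j^+$. This gives
$$
\mathbb E\|A_j\|_*^2\le\frac{2\operatorname{rank}T_j^+}{w_j(\theta^*)^2}+\frac{2\Lambda^2(n+1)^2\|T_j^-\|_F^2}{(\theta_3^*)^2}.
$$
For $j<p$, this is $O(D_j)$, and Proposition 1 applies. For $j\ge p$ and large $n$, we have $n\|T_j\|_F\le1$. Then $T_j^+=0$ and $t_j=1$, and the bound is $O(1)$ uniformly in $j$. The last claim follows from Minkowski's inequality. ∎

**Lemma 3.** *Let $(k,j)$ be as in Proposition 2, with $m_k\to\infty$. Simultaneously for all matrices $A=xI+\sum_if_i\Gamma_i$ with $|f|:=\sup_i|f_i|\,i!/b^i<\infty$,*
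$$
|f_j|\le O_{\mathbb P}(m_k^{-1/2})\,\|A\|_*+o_{\mathbb P}(1)\,|f|.
$$

*Proof.* The design law is a mixture that gives weight $1/\Lambda$ to the uniform law. With probability tending to one, we can thus select $n'=\lceil n/2\Lambda\rceil$ design points that are independent and uniform. We condition on the selected indices. With $h$ from Proposition 2, let
$$
H_{aa'}=\frac{h(\sigma_a,\sigma_{a'})}{n'(n'-1)}
$$
for distinct selected indices, and $H_{aa'}=0$ otherwise.

By right-invariance, the terms of $\operatorname{Tr}(H\Gamma_i)$ attached to different unordered pairs are pairwise independent. So $\operatorname{Tr}(H\Gamma_i)$ has mean $\operatorname{Tr}(hT_i)$. Its variance is $O(\|h\|_F^2/n^2)=O(1/m_k)$, uniformly in $i$. With (6), this gives
$$
\sum_i\frac{b^i}{i!}\big|\operatorname{Tr}(H\Gamma_i)-\mathbf 1_{i=j}\big|=o_{\mathbb P}(1).
$$
Since $\operatorname{Tr}H=0$, we get $\operatorname{Tr}(HA)=f_j+o_{\mathbb P}(1)|f|$.

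On the other hand, let $K=I+(e^{b\rho(\sigma_a,\sigma_{a'})})_{a,a'}$. The matrix $R_*$ is bounded by a constant multiple of $K$, so by Cauchy–Schwarz,
$$
\operatorname{Tr}(HA)^2\le\|A\|_*^2\operatorname{Tr}(HR_*HR_*)\lesssim\|A\|_*^2\sum_{a_1,a_2,a_3,a_4}H_{a_1a_2}K_{a_2a_3}H_{a_3a_4}K_{a_4a_1}.
$$
The last sum is nonnegative, and only terms with $a_1\ne a_2$ and $a_3\ne a_4$ appear in it. Up to constants, its expectation is bounded by the following contributions.

- Four distinct indices contribute $\operatorname{Tr}(hThT)$.
- A single coincidence $a_2=a_3$ or $a_4=a_1$ contributes $\operatorname{Tr}(h^2T)/n$.
- A single coincidence $a_1=a_3$ or $a_2=a_4$ contributes $\operatorname{Tr}(hT)^2/n$, by pairwise independence.
- Two coincidences contribute $\|h\|_F^2/n^2$.

By (6) and $m_k\lesssim n$, each is $O(1/m_k)$. Markov's inequality concludes the proof. ∎

Let $\mathsf S_n=\operatorname{diag}(\sqrt{1+\alpha_n},\sqrt{1+\beta_n},\sqrt n)$.

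**Lemma 4.** *Uniformly in $\theta,\theta'\in\Theta$,*
$$
\|R_\theta-R_{\theta'}\|_*\le O_{\mathbb P}(1)\,\|\mathsf S_n(\eta-\eta')\|,\tag{17}
$$
$$
\|\mathsf S_n(\eta-\eta^*)\|\le O_{\mathbb P}(1)\,\big(\|R_\theta-R_*\|_*+\|\eta-\eta^*\|\big).\tag{18}
$$

*Proof.* Inequality (17) follows from (16) and Lemma 2. To prove (18), let $\Delta=\eta-\eta^*$ and $\zeta=\|R_\theta-R_*\|_*+\|\Delta\|$. We first claim that
$$
\sqrt{1+\alpha_n}\,(|\Delta_1|+|\Delta_2|)\le O_{\mathbb P}(1)\zeta.\tag{19}
$$
This is clear if $\alpha_n$ is bounded. Otherwise, Lemma 3 applies to two distinct powers $j_1,j_2$, each time with $m_k\ge\alpha_n$. For $d_H$ and $d_S$, these are the indices of the two largest $m_k$. For $d_\tau$, they are $k$ and $k-1$, where $k\ge2$ and $m_k=\alpha_n$.

Let $\delta=|\theta_1-\theta_1^*|+|\theta_2-\theta_2^*|$. For $A=R_\theta-R_*$, we have $f_i=w_i(\theta)-w_i(\theta^*)$ and $|f|\lesssim\delta$. The ratio $w_{j_1}/w_{j_2}$ is a constant times a nonzero power of $\theta_1$, so $(\theta_1,\theta_2)\mapsto(w_{j_1},w_{j_2})$ is bi-Lipschitz. Hence
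$$
\delta\lesssim|f_{j_1}|+|f_{j_2}|\le O_{\mathbb P}(\alpha_n^{-1/2})\zeta+o_{\mathbb P}(1)\delta,
$$
which proves (19).

Now let $A'=\Delta_3I+\Delta_2A_q$. By (16), (19) and Lemma 2, $\|A'\|_*\le O_{\mathbb P}(1)\zeta$. We deduce that
$$
\sqrt{1+\beta_n}\,|\Delta_2|\le O_{\mathbb P}(1)\zeta.
$$
Indeed, this follows from (19) if $\beta_n$ is bounded or equal to $\alpha_n$. Otherwise $\beta_n=m_q\to\infty$, and we apply Lemma 3 to $A'$ with $j=k=q$. Finally,
$$
\sqrt n\,|\Delta_3|\lesssim\|A'\|_*+|\Delta_2|\,\|A_q\|_*\le O_{\mathbb P}(1)\zeta.\qquad∎
$$

### B.2 Proof of Theorem 1

*Step 1: upper bound.* We discard a set of designs of arbitrarily small probability and condition on the design. We may then assume that $\Omega_n$ holds, and that the bounds of Lemmas 2 and 4 hold with deterministic constants. With $V_\theta=I-G_\theta^{-1}$,
$$
2\big(\ell(\theta)-\ell(\theta^*)\big)=-\big[\log\det G_\theta+\operatorname{Tr}G_\theta^{-1}-n\big]+X_\theta,\qquad X_\theta=\xi^TV_\theta\xi-\operatorname{Tr}V_\theta.\tag{20}
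$$
By Lemma 1, the bracket is $\asymp\|G_\theta-I\|_F^2=\|R_\theta-R_*\|_*^2$. Put $v=\mathsf S_n(\eta-\eta^*)$. Since $\|\eta-\eta^*\|$ is bounded, (18) shows that the bracket is $\gtrsim\|v\|^2$ when $\|v\|$ exceeds some constant.

The increment $X_\theta-X_{\theta'}$ is a centered Gaussian quadratic form. Its sub-exponential norm is $O(\|V_\theta-V_{\theta'}\|_F)$, which is $O(\|v-v'\|)$ by Lemma 1 and (17). For such a process on a subset of $\mathbb R^3$, chaining [16, Theorem 2.2.4] gives stochastic equicontinuity on bounded sets, and
$$
\mathbb E\sup_{\|v\|\le t}|X_\theta|\lesssim t.
$$
For large $t$, the probability that (20) is nonnegative somewhere on $\{t\le\|v\|\le2t\}$ is therefore $O(1/t)$. Summing over dyadic values of $t$ yields $\mathsf S_n(\widehat\eta-\eta^*)=O_{\mathbb P}(1)$.

*Step 2: lower bound.* We vary $\eta_1$ while keeping $\eta_2$ and $\eta_3$ fixed. Along such a curve,
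$$
\theta_1=\eta_1,\qquad\theta_2=\eta_2\psi_2(\eta_1),\qquad\theta_3=\eta_3-\eta_2\psi_3(\eta_1),
$$
where
$$
\psi_2(s)=\sum_j\frac{q!}{j!}s^{j-q},\qquad\psi_3(s)=\sum_jt_j\frac{q!}{j!}s^{j-q}.
$$
All these terms are convex, and $t_j=1$ for $j\ge p$. So $\psi_2''$ and $\psi_3''$ lie between two positive constants.

Fix $i$, and fix two interior points of $\Theta$ with different first coordinates. At one of them, say $\theta^*$, the derivative of $\theta_i$ along the curve is bounded away from zero. Let $\theta'$ be obtained from $\theta^*$ by adding $\epsilon(1+\alpha_n)^{-1/2}$ to $\eta_1$. For small fixed $\epsilon$, we have $\theta'\in\Theta$ and $|\theta_i'-\theta_i^*|\gtrsim\epsilon(1+\alpha_n)^{-1/2}$.

By (16) and Lemma 2, $\mathbb E\|R_{\theta'}-R_*\|_*^2\lesssim\epsilon^2$. The conditional Kullback–Leibler divergence is half the bracket in (20), hence $O(\|R_{\theta'}-R_*\|_*^2)$ on $\Omega_n$. By Pinsker's inequality, the two laws of the data are at total variation distance $O(\epsilon)+o(1)$. This is at most $1/3$ for small $\epsilon$. Under one of the two laws, any estimator then makes an error of at least $|\theta_i'-\theta_i^*|/2$ with probability at least $1/3$. ∎

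### B.3 Proof of Theorem 2

We condition on the design as in Step 1 above. Let
$$
U_i=\frac1{(\mathsf S_n)_{ii}}R_*^{-1/2}\frac{\partial R_{\theta^*}}{\partial\eta_i}R_*^{-1/2},\qquad U(v)=\sum_iv_iU_i,\qquad\bar M=\mathsf S_n^{-1}M_n\mathsf S_n^{-1},
$$
so that $v^T\bar Mv=\frac12\|U(v)\|_F^2$.

Since $\alpha_n\to\infty$, the term $\|\eta-\eta^*\|$ in (18) can be absorbed into the left-hand side. Letting $\eta\to\eta^*$ in (17) and (18) gives $\|U(v)\|_F\asymp\|v\|$. The eigenvalues of $\bar M$ thus lie between two positive constants, and $(M_n^{-1})_{11}\asymp1/\alpha_n$. By Lemma 1, we also have $\|U_i\|\to0$.

Let $\eta=\eta^*+\mathsf S_n^{-1}v$, with $v$ in a bounded set. For large $n$, the corresponding $\theta$ lies in $\Theta$. The only nonlinear term in (16) is $\eta_2Z(\eta_1)$. Taylor's formula and Lemma 2 give
$$
\|G_\theta-I-U(v)\|_F\lesssim\sqrt{\alpha_n}\,\big(|\eta_1-\eta_1^*|+|\eta_2-\eta_2^*|\big)^2\lesssim\alpha_n^{-1/2}.
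$$
As $\|G_\theta-I\|\to0$, it follows that $\|V_\theta-U(v)\|_F\to0$, and that the bracket in (20) equals $\frac12\|U(v)\|_F^2+o(1)$. With the equicontinuity of $X_\theta$, we obtain, uniformly for bounded $v$,
$$
\ell(\theta)-\ell(\theta^*)=v^T\Xi-\tfrac12v^T\bar Mv+o_{\mathbb P}(1),\qquad\Xi_i=\tfrac12(\xi^TU_i\xi-\operatorname{Tr}U_i).\tag{21}
$$

The vector $\Xi$ has covariance $\bar M$. Each $v^T\Xi$ is a weighted sum of independent centered $\chi^2_1$ variables, whose largest weight tends to zero. By the Lindeberg theorem, $\bar M^{-1/2}\Xi$ converges in law to $\mathcal N(0,I_3)$.

By Theorem 1, $\widehat v=\mathsf S_n(\widehat\eta-\eta^*)$ is bounded in probability. So (21) gives
$$
\widehat v=\bar M^{-1}\Xi+o_{\mathbb P}(1),\qquad2\big(\ell(\widehat\theta)-\ell(\theta^*)\big)=\Xi^T\bar M^{-1}\Xi+o_{\mathbb P}(1).
$$
The matrices $M_n^{1/2}$ and $\bar M^{1/2}\mathsf S_n$ differ by a left orthogonal factor that depends only on the design. This proves the three convergences conditionally on the design, and hence unconditionally. ∎

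### B.4 Proof of Theorem 3

Add the point $\sigma_0$ and an observation $y_0=Y(\sigma_0)+\varepsilon_0$. In this proof, vectors and matrices refer to the enlarged sample, but $\widehat\theta$ still uses the original data. Let $Q_\theta=R_\theta^{-1}$. Block inversion gives
$$
\widehat Y_\theta(\sigma_0)=y_0-\frac{(Q_\theta y)_0}{(Q_\theta)_{00}},\qquad s_\theta^2(\sigma_0)+\theta_3=\frac1{(Q_\theta)_{00}}\in[\theta_3,\theta_2+\theta_3].\tag{22}
$$
Moreover, $(Q_{\theta^*}y)_0=O_{\mathbb P}(1)$. For the first two claims, it thus suffices to show that $(Q_\theta y)_0$ and $(Q_\theta)_{00}$ change by $O_{\mathbb P}(n^{-1/2})$ between $\theta^*$ and $\widehat\theta$.

Set $A_{-1}=I$, $f_{-1}=\widehat\eta_3-\eta_3^*$ and $f_j=w_j(\widehat\theta)-w_j(\theta^*)$ for $j\ge0$. By (16), $R_{\widehat\theta}-R_*=\sum_{j\ge-1}f_jA_j$. Let $e_0$ be the basis vector attached to $\sigma_0$, and let $z_j=R_*^{-1/2}A_jR_*^{-1}e_0$. The resolvent identity gives
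$$
e_0^T(Q_{\widehat\theta}-Q_{\theta^*})=-\sum_{j\ge-1}f_j\,z_j^TG_{\widehat\theta}^{-1}R_*^{-1/2}.
$$
Both changes are therefore bounded by $\sum_j|f_j|W_j$, where
$$
W_j=\sup_{\theta\in\Theta}\big(|z_j^TG_\theta^{-1}\xi|+|z_j^TG_\theta^{-1}R_*^{-1/2}e_0|\big).
$$

On $\Omega_n$, Lemma 1 and Gaussian chaining over $\Theta$ show that the mean of $W_j$ given the design is $O(\|z_j\|)$. By exchangeability of the $n+1$ points,
$$
\mathbb E\|z_j\|^2=\frac{\mathbb E\|R_*^{-1/2}A_jR_*^{-1}\|_F^2}{n+1}\lesssim\frac{\mathbb E\|A_j\|_*^2}n.
$$
Theorem 1 gives
$$
f_{-1}=O_{\mathbb P}(n^{-1/2}),\qquad f_q=O_{\mathbb P}\big((1+\beta_n)^{-1/2}\big),\qquad\sup_{j\ge0}\frac{j!}{b^j}|f_j|=O_{\mathbb P}\big((1+\alpha_n)^{-1/2}\big).
$$
These rates compensate the three bounds of Lemma 2, so $\sum_j|f_j|W_j=O_{\mathbb P}(n^{-1/2})$.

It remains to prove (8). Condition on a design in $\Omega_n$, and apply (22) and Lemma 1 with an arbitrary $\sigma\in S_N$ in place of $\sigma_0$. The Gaussian process $\theta\mapsto\widehat Y_\theta(\sigma)$ has increments with standard deviation $O(\|\theta-\theta'\|)$, uniformly in $\sigma$. By chaining, the variable
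$$
\sup_{\|\theta-\theta^*\|\le t}|\widehat Y_\theta(\sigma)-\widehat Y_{\theta^*}(\sigma)|
$$
has sub-Gaussian norm $O(t)$. Its maximum over the $N!$ permutations thus has mean $O(t\sqrt{N\log N})$. Taking for $t$ a large multiple of $(1+\alpha_n)^{-1/2}$ and using Theorem 1 gives (8). ∎

### B.5 Proof of Corollary 2

Except for (8), the proofs of this appendix use only the following facts:

- $\rho$ is positive semi-definite with unit diagonal, and is invariant under a transitive compact group;
- $\mathbb E\rho^{2j}\lesssim N^{-j}$;
- Propositions 1 and 2 hold.

On the sphere, $\rho(x,x')=\langle x,x'\rangle$, and the first two facts are standard. Since $T_j$ has rank at most $N^j$, (11) gives $D_j\lesssim m_j$, which is Proposition 1.

For Proposition 2, let $V$ be the space of spherical harmonics of degree $k$, whose dimension is $\asymp N^k$. By the Funk–Hecke formula, each $T_i$ is scalar on $V$, and $T$ acts on $V$ as multiplication by
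$$
\sum_{l\ge0}\frac{(b/2)^{k+2l}}{l!\,\frac N2(\frac N2+1)\cdots(\frac N2+k+l-1)}.
$$
The term $l=0$ comes from $T_k$ and is $\asymp N^{-k}$. The other terms sum to $O(N^{-k-1})$. Hence (12) holds with $j=k$ and $\lambda=N^{-k}$. ∎
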